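# Bayes-optimal community detection in linear time for growing degree-corrected stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In sparse block models with many communities, recovery is possible in principle at densities where no efficient algorithm is known, and the Kesten–Stigum bound is conjectured to mark the computational limit. We show that there is no such gap in a class of networks that have grown over time. We study degree-corrected block models with Poisson edges and bounded average degree, in which nodes arrive in a known order and keep their community. The parameters are known, and the connectivity matrix is positive and constant in time. Older nodes must be more active, the early network must be at least as dense as the later one, and the oldest nodes must become hubs, for which a polylogarithmic rate suffices. For any fixed number of communities and all densities outside a countable set, we (i) identify which communities can be told apart; (ii) determine the best possible accuracy; and (iii) attain it up to an arbitrarily small error in linear expected time, without any revealed label. In the planted partition model the statistical and computational thresholds therefore coincide. With $K$ communities, a within-to-between ratio near 2 and power-law activity of degree exponent above 3, this threshold is $O(K\log K)$, whereas the Kesten–Stigum bound is of order $K^2$.

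Keywords: Dynamic network, Community detection, Belief propagation, Statistical–computational gap, Kesten–Stigum bound.

## 1 Introduction

Community detection asks for a partition of the nodes of a network into groups with similar connection patterns. Its standard models are the stochastic block model (SBM) of Holland et al. (1983) and the degree-corrected version (DCSBM) of Karrer and Newman (2011). When the average degree is bounded, a positive fraction of the nodes is necessarily misclassified. One then wants to know the best possible accuracy, and whether it can be reached in reasonable time.

For static networks the answers are believed to depend on the Kesten–Stigum (KS) bound (Decelle et al., 2011). Above it, efficient algorithms do better than chance (Massoulié, 2014; Mossel et al., 2018; Abbe and Sandon, 2018; see Gulikers et al., 2017, for the DCSBM). Optimal accuracy has been attained for two symmetric communities (Mossel et al., 2016; Yu and Polyanskiy, 2022), and for more communities under stronger signal conditions (Gu and Polyanskiy, 2023). With five or more communities, exhaustive search can succeed below the bound (Banks et al., 2016; Abbe and Sandon, 2018), while low-degree polynomials fail there (Sohn and Wein, 2025). The efficient methods known to cross the bound in the SBM use a positive fraction of revealed labels (Kanade et al., 2016) or a number of communities that grows polynomially with the network (Chin et al., 2025).

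Dynamic networks have mostly been treated by pooling snapshots (Pensky and Zhang, 2019; Keriven and Vaiter, 2022; Lin and Lei, 2024). Li, von Sachs and Pircalabelu (2024) introduced a time-varying DCSBM in which each node has its own degree curve. They study the maximiser of a smoothed profile likelihood when the pooled degree diverges. In that work the degree curves are quantities to be estimated or corrected for, and the application keeps only players who are present throughout. At bounded degree, Ghasemian et al. (2016) predicted a KS-type threshold for a fixed population with switching labels. Hajek and Sankagiri (2019) derived a message-passing algorithm for preferential attachment graphs with known arrival order.

In this paper we take the degree curves of a network that is joined by new nodes, and show that they change the computational nature of the problem. Such a network contains its own past, which is a smaller instance of the same model. Knowledge of the smaller instance can be carried to a slightly larger one at an arbitrarily small cost in density. Repeating this step links the final network to an instance of constant size, which can be searched exhaustively.

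Our contributions, under Assumptions 1–3 below, are as follows. First, we bound the accuracy of every estimator by that of an oracle who knows all labels far from the node of interest. Secondly, for all densities outside a countable set, we give a linear-time algorithm that uses no labels and comes arbitrarily close to this oracle. This holds for every fixed number of communities and every positive connectivity matrix. Thirdly, we deduce that in the planted partition model the statistical threshold, the computational threshold and the reconstruction threshold on the limiting tree are equal, and can be arbitrarily far below the KS bound. To our knowledge, no earlier bounded-degree block model with a fixed number of communities was known to admit an efficient, unsupervised and optimal algorithm below that bound. Unlike Li et al. (2024), we keep labels and connectivity constant in time. Our results do not bear on the conjecture for the static SBM.

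Several ideas have antecedents. That a well-informed region can drive message passing to optimality is the principle of spatial coupling (Kudekar et al., 2011; Barbier et al., 2016). There the seed is supplied by design, and optimality is reached as the coupled system becomes long. Here there is no seed and the model is fixed. Our comparison with rescaled copies of a solution is in the spirit of the sliding method of Berestycki and Nirenberg (1991). Labelling a small block and propagating outwards has been used for exact recovery in spatial models (Chen et al., 2016; Gaudio et al., 2024). The oracle bound follows Mossel et al. (2016).

Section 2 introduces the model and the oracle. Section 3 describes the method, Section 4 states its optimality, and Section 5 concludes. Proofs not given in the text are in the Appendix.

## 2 Growing degree-corrected stochastic block models

### 2.1 Dynamic network framework

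Node $i\in\{1,\dots,n\}$ arrives at time $i$. The labels $c_i\in\{1,\dots,K\}$ are independent with law $\pi$, where all $\pi_a>0$. The connectivity matrix $W$ is symmetric with positive entries, the largest being $w$. Both $\pi$ and $W$ are fixed.

Let $\phi:(0,1]\to[0,\infty)$ be continuous, non-increasing, integrable and positive on $(0,1)$. At time $u$, the degree parameter of node $i$ and the sparsity parameter are
$$\theta_i(u)=\phi(i/u)\mathbf 1_{\{u\ge i\}},\qquad \rho(u)=d/u^2,$$
where $d>0$ is the density. Given the labels, the snapshots $t=1,\dots,n$ have independent entries
$$A^t_{ij}\sim \mathrm{Poi}\Big(W_{c_ic_j}\int_{t-1}^t\rho(u)\theta_i(u)\theta_j(u)\,du\Big),\qquad i<j. \tag{1}$$
Each snapshot has a bounded expected number of edges. Given the totals $A_{ij}=\sum_tA_{ij}^t$, the times of the edges do not depend on the labels. The totals are therefore sufficient, and
$$A_{ij}\sim\mathrm{Poi}\Big(\frac dn\,\kappa\Big(\frac in,\frac jn\Big)W_{c_ic_j}\Big),\qquad i<j, \tag{2}$$
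with
$$\kappa(s,t)=\int_{s\vee t}^1\phi(s/u)\,\phi(t/u)\,u^{-2}\,du. \tag{3}$$

### 2.2 Model and assumptions

From now on we work with (2) for a general kernel $\kappa$. For real $N\ge1$, let $G_N(d)$ denote model (2) on the nodes $i\le N$, with $N$ in place of $n$. We call $i/N$ the position of node $i$. We observe $G_n(d)$, including the node indices, and we know $\pi,W,\kappa$ and $d$.

**Assumption 1 (Activity increases with age).** *The kernel $\kappa$ is symmetric, continuous and integrable on $(0,1]^2$, positive on $(0,1)^2$, and non-increasing in each argument.*

**Assumption 2 (Growth).** *For all $s,t,\tau\in(0,1]$ we have $\tau\kappa(\tau s,\tau t)\ge\kappa(s,t)$.*

**Assumption 3 (Old nodes become hubs).** *As $s\to0$, $\kappa(s,1/2)/\log^2 s\to\infty$.*

Assumption 1 makes the average degree bounded. It also gives $D(s):=\int_0^1\kappa(s,t)\,dt\le s^{-1}\iint\kappa$. Assumption 2 implies
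$$n^{-1}\kappa(i/n,j/n)\ge N^{-1}\kappa(i/N,j/N)\qquad\text{for } i,j\le N\le n. \tag{4}$$
Hence a copy of $G_N(d)$ can be extracted from $G_n(d)$ by thinning, that is, by deleting edges independently with known probabilities.

*Remark 1.* The kernel (3) satisfies Assumptions 1 and 2, and also Assumption 3 if $\phi(v)/\log^2v\to\infty$ as $v\to0$. The choice $\phi(v)=v^{-\gamma}$, $0<\gamma<1$, gives power-law degrees with exponent $1+1/\gamma$. The choice $\phi(v)=\log^3(1/v)$ gives twice differentiable degree curves and a limiting degree distribution with all moments finite. The preferential attachment kernel $\kappa_\gamma(s,t)=(s\wedge t)^{-\gamma}(s\vee t)^{\gamma-1}$ satisfies all three assumptions as well.

*Remark 2.* Unknown node-specific multipliers of the degree curves are covered if they take finitely many positive values and are drawn independently across nodes. One takes the pair (community, multiplier) as the label.

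For two labellings with values in the same finite set, the agreement is one minus the usual Hamming error rate:
$$\mathrm{Agr}(\hat g,g)=\max_\sigma\frac1n\sum_{i=1}^n\mathbf 1_{\{\hat g_i=\sigma(g_i)\}},$$
where $\sigma$ ranges over permutations.

### 2.3 The oracle on the limiting tree

Let $\Delta$ be the set of probability vectors on $\{1,\dots,K\}$, with vertices $e_a$. A *channel* is a probability measure on $\Delta$ with mean $\pi$, which we think of as the law of a posterior. For finite measures on $\Delta$, write $\mu\preceq\mu'$ if $\int F\,d\mu\le\int F\,d\mu'$ for all continuous convex $F$. The least informative channel is $\bot=\delta_\pi$, and the most informative is $\top=\sum_a\pi_a\delta_{e_a}$.

Given a finite measure $\mu$ on $\Delta$, draw a label $a\sim\pi$ and observe a Poisson process on $\Delta$ with intensity $(Wq)_a\,\mu(dq)$. If its points are $q_1,\dots,q_k$, the posterior of the label is proportional to
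$$\pi\odot\exp\Big(-\int Wq\,\mu(dq)\Big)\odot Wq_1\odot\cdots\odot Wq_k, \tag{5}$$
with entrywise products and exponential. Let $\Phi(\mu)$ be the law of this posterior. A *profile* is a measurable family of channels $x=(x_s)_{0<s<1}$, and profiles are compared pointwise. Define
$$(S_dx)_s=\Phi\Big(d\int_0^1\kappa(s,t)\,x_t\,dt\Big). \tag{6}$$

Locally, $G_n(d)$ looks like a tree whose root has a uniform position and a label drawn from $\pi$. A node with position $s$ and label $a$ has children $(t,b)$ forming a Poisson process of intensity $d\,\kappa(s,t)W_{ab}\pi_b\,dt$. If a child's posterior has law $x_t$, then given its label $b$ it has law $(q_b/\pi_b)\,x_t(dq)$. Summing over $b$ shows that (6) is one step of Bayes' rule on the tree. In particular, an oracle who sees the tree, its positions and the labels at depth $R$ has, for a root at $s$, a posterior with law $(S_d^R\top)_s$.

**Lemma 1 (Oracle profile and resolvable groups).** *Let Assumption 1 hold.*

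(i) *$\Phi$ is weakly continuous, and $\Phi(\mu)\preceq\Phi(\mu')$ whenever $\mu\le\mu'$ or $\mu\preceq\mu'$.*

(ii) *$S_d^R\top$ decreases to a profile $y^d$ with $S_dy^d=y^d$. This profile increases with $d$ and dominates every $x$ with $S_dx\succeq x$.*

(iii) *Write $a\sim a'$ if $(Wq)_a=(Wq)_{a'}$ on the support of $\int y_t^d\,dt$, and let $\mathcal C_d$ be the resulting partition. For $A\in\mathcal C_d$ let $\pi^A$ be $\pi$ conditioned on $A$, and let $\mathcal L_d$ be the span of these vectors. Then the support of every $y_s^d$ spans $\mathcal L_d$, and $a\sim a'$ if and only if $W(e_a-e_{a'})\perp\mathcal L_d$. The partition becomes finer as $d$ increases.*

*Proof.* See Appendix A. □

We call the elements of $\mathcal C_d$ *groups*. We write $[a]$ for the group of $a$, and $g_i=[c_i]$. The oracle's accuracy is
$$\alpha(d)=\int_0^1\!\!\int\max_{A\in\mathcal C_d}q(A)\;y^d_s(dq)\,ds,\qquad q(A)=\sum_{a\in A}q_a. \tag{7}$$
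Theorem 1 will show that communities in the same group cannot be told apart. If the entries of $W\pi$ are distinct, the groups are the communities for every $d>0$. The same holds in the planted partition model above its threshold.

## 3 A multiscale method to recover the communities

Fix $d_0<d$ with $\mathcal C_{d_0}=\mathcal C_d=:\mathcal C$, write $\mathcal L=\mathcal L_d$, and suppose there are at least two groups. Choose $\eta>0$ with $d_1:=(1-2\eta)d>d_0$. For $0<\varepsilon<1/8$, call the nodes with position at most $\varepsilon$ *seeds*.

Suppose for the moment that the groups of the seeds are known. This corresponds to the channel $\top_{\mathcal C}=\sum_A\pi(A)\delta_{\pi^A}$. Belief propagation at density $d_1$ is then described by
$$x_s^{(r)}=\top_{\mathcal C}\ \ (s\le\varepsilon),\qquad x_s^{(0)}=\bot,\ \ x_s^{(r+1)}=(S_{d_1}x^{(r)})_s\ \ (s>\varepsilon). \tag{8}$$
Our first result shows that it overtakes the oracle at density $d_0$ in a logarithmic number of rounds, however few the seeds.

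**Proposition 1 (Propagation across scales).** *Under Assumptions 1 and 2,*
$$x^{(R)}\succeq y^{d_0}\qquad\text{for}\qquad R=\Big\lceil\frac{\log(1/\varepsilon)}{\log(d_1/d_0)}\Big\rceil. \tag{9}$$

*Proof.* Write $y=y^{d_0}$ and $\tau_r=\min\{1,\varepsilon(d_1/d_0)^r\}$. We show by induction that $x_s^{(r)}\succeq y_{s/\tau_r}$ for $s<\tau_r$.

By Lemma 1(iii), every $y_v$ is supported on the convex hull of the $\pi^A$. Jensen's inequality gives $y_v\preceq\top_{\mathcal C}$. This settles $r=0$, and the seeds for every $r$.

Now let $\tau=\tau_r$, $\tau'=\tau_{r+1}$ and $\varepsilon<s<\tau'$. Then
$$d_1\int_0^1\kappa(s,t)x_t^{(r)}dt\ \ge\ d_1\int_0^\tau\kappa(s,t)x_t^{(r)}dt\ \succeq\ d_1\tau\int_0^1\kappa(s,\tau v)\,y_v\,dv.$$
Since $d_1\tau\ge d_0\tau'$ and $\tau\le\tau'$, Assumptions 1 and 2 give
$$d_1\tau\,\kappa(s,\tau v)\ \ge\ d_0\tau'\kappa(s,\tau'v)\ \ge\ d_0\,\kappa(s/\tau',v).$$
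By Lemma 1(i), $x_s^{(r+1)}\succeq(S_{d_0}y)_{s/\tau'}=y_{s/\tau'}$. Finally, $\tau_R=1$. □

It remains to obtain the seeds from the data. We will read them off the beliefs computed on a network of half the size. By Lemma 1(iii) and (5), each $x_t^{(R)}$ is supported in $\mathcal L$, so the *centres*
$$z_A=\int_{1/4}^{1/2}\!\!\int(Wq)_a\,q\;x_t^{(R)}(dq)\,dt,\qquad a\in A,$$
do not depend on the choice of $a\in A$. For $a\not\sim a'$ and $v=W(e_a-e_{a'})$, Proposition 1 gives
$$v\cdot(z_{[a]}-z_{[a']})=\int_{1/4}^{1/2}\!\!\int(v\cdot q)^2x_t^{(R)}(dq)\,dt\ \ge\ \int_{1/4}^{1/2}\!\!\int(v\cdot q)^2y_t^{d_0}(dq)\,dt>0.$$
Hence there is $\beta>0$, **independent of $\varepsilon$**, such that the Euclidean distances satisfy
$$|z_A-z_B|\ge8\beta\qquad\text{for }A\ne B. \tag{10}$$

The procedure uses further constants $\varepsilon'\in(0,\varepsilon)$, $N_*$ and $\delta$, none depending on $n$.

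**Step 1: Splitting.** Assign each edge independently to a *main*, a *renewal* or a *test* network, with probabilities $1-2\eta$, $\eta$ and $\eta$. Given the labels, the three networks are independent. Let $N_k=n2^{-k}$ for $0\le k\le k_0$, where $N_*\le N_{k_0}<2N_*$. Thin the main network successively to obtain copies of $G_{N_k}(d_1)$.

**Step 2: Propagation at size $N$.** The input is a group $\check g_i$ for every seed $i\le\varepsilon N$. Delete the nodes $i\le\varepsilon'N$ from $G_N(d_1)$ and run $R$ rounds of belief propagation, as follows. A seed always sends $\pi^{\check g_i}$. Any other node $i$ initially sends $\pi$, and then sends along an edge $e$ the probability vector proportional to
$$\pi\odot\exp\big(-d_1D(i/N)W\pi\big)\odot\bigodot_{e'\ne e}Wb_{e'},$$
where $b_{e'}$ arrived at $i$ along $e'$ in the previous round. In round $R$, the product over all edges at $i$ defines the belief $b_i$. Remaining seeds have belief $\pi^{\check g_i}$, and deleted nodes have belief $\pi$.

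**Step 3: Renewal of the seeds.** Let $V_N=\{j:N/4<j\le N/2\}$ and $h=\eta d\,\kappa(2\varepsilon,1/2)$. For $i\le2\varepsilon N$ and $j\in V_N$, thin the renewal edges to counts $B_{ij}\sim\mathrm{Poi}(hW_{c_ic_j}/N)$. This is possible by (4) and monotonicity. Put
$$Z_i=h^{-1}\sum_{j\in V_N}B_{ij}b_j, \tag{11}$$
and let $\check g_i$ be the group whose centre is nearest to $Z_i$. These are the inputs at size $2N$.

**Step 4: Start and selection.** For every assignment of groups to the seeds at size $N_{k_0}$, alternate Steps 2 and 3 until Step 2 has been run at size $n/2$. The number of such runs is bounded independently of $n$.

Let $\ell=\lfloor\sqrt n\rfloor$. For each run and each $i\le\ell$, compute $Z_i'$ as in (11) with $N=n/2$, but from the test network and with $h'=\eta d\,\kappa(2\ell/n,1/2)$ in place of $h$. Accept the run if both of the following hold.

(a) Every $Z_i'$ is within $3\beta/2$ of a centre, whose group we call $\tilde g_i$, and every group occurs.

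(b) Under $\tilde g$, the group frequencies and edge densities among the first $\ell$ nodes are within $\beta'$ of $\tilde\pi_A=\pi(A)$ and $\tilde W_{AB}=(\pi^A)^\top W\pi^B$.

In (b), the test edges are thinned to rate $h''W_{c_ic_j}$, with $h''=\eta d\,\kappa(1/2,1/2)/(2\ell)$, and a density is the mean count per pair divided by $h''$. The constant $\beta'>0$ is less than half of any non-zero change that a permutation of the groups makes to an entry of $(\tilde\pi,\tilde W)$.

Take the first accepted run, or any run if none is accepted. Apply Step 3 to it, and then Step 2 at size $n$. Finally, draw $\hat g_i=A$ with probability
$$\omega_A(b_i)=K^{b_i(A)/\delta}\Big/\sum_{B\in\mathcal C}K^{b_i(B)/\delta}.$$

*Remark 3.* The main edges are reused at about $\log_2n$ sizes, so the whole computation is not confined to tree-like neighbourhoods. Step 3 resolves this. The sets $V_{N_k}$ are disjoint, so each renewal uses new edges and makes conditionally independent errors. Their probability is $e^{-\Omega(h)}$, while Step 2 amplifies them by at most $e^{O(\log^2\varepsilon)}$. Assumption 3 makes the product small.

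To state this precisely, define for beliefs $b$ at size $N$
$$z_a(b)=\frac1N\sum_{j\in V_N}W_{ac_j}b_j .$$
Given the labels and $b$, the vector $Z_i$ has mean $z_{c_i}(b)$. Each coordinate is compound Poisson, with jumps at most $1/h$ and variance at most $w/h$. Bernstein's inequality gives a constant $c_0=c_0(\beta,w,K)>0$ such that, conditionally,
$$\mathbb P\big(|Z_i-z_{c_i}(b)|>\beta/4\big)\le\zeta:=2Ke^{-c_0h}. \tag{12}$$

**Proposition 2 (One stage).** *Let Assumptions 1–3 hold and let $\delta>0$. There are $\varepsilon,\varepsilon'$ and $C$ with the following property. Mark the nodes of $G_N(d_1)$ independently with probability $\zeta$, independently of labels and edges. For all large $N$, with probability at least $1-C/N$, every input to Step 2 with $\check g_i=g_i$ at all unmarked seeds yields*
$$\max_a|z_a(b)-z_{[a]}|\le\beta,\qquad\frac1N\sum_{i\le N}\omega_{g_i}(b_i)\ge\alpha(d_0)-2\delta. \tag{13}$$

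*Proof.* See Appendix A. □

## 4 Optimality of the estimator

We first bound all estimators, which may be randomised and may use unlimited computation.

**Theorem 1 (Statistical limit).** *Let Assumption 1 hold and let $d>0$.*

(i) *Every sequence of estimators satisfies $\limsup_n\mathbb E\,\mathrm{Agr}(\hat g,g)\le\alpha(d)$.*

(ii) *If $v\perp\mathcal L_d$ and $\psi_1,\dots,\psi_n\in[-1,1]$ are any statistics, then $n^{-1}\sum_iv_{c_i}\psi_i\to0$ in $L^2$.*

*Proof.* See Appendix B. □

Taking $v=e_a/\pi_a-e_{a'}/\pi_{a'}$ in (ii) shows that no estimator distinguishes two communities of the same group. Our main result is that the bound in (i) is attained. We count arithmetic operations, random draws, and evaluations of elementary functions, $\kappa$ and $D$ at unit cost.

**Theorem 2 (Optimal recovery in linear time).** *Let Assumptions 1–3 hold. For every $d$ outside a countable set and every $\delta>0$, the constants of Section 3 can be chosen so that the procedure takes $O(n)$ expected operations and*
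$$\liminf_{n\to\infty}\mathbb E\,\mathrm{Agr}(\hat g,g)\ge\alpha(d)-4\delta.$$

*Proof.* See Appendix B. □

We now specialise to the planted partition model, where $\pi$ is uniform and
$$W_{ab}=1-\lambda+K\lambda\mathbf 1_{\{a=b\}},\qquad0<\lambda<1.$$
Let $d_*=\inf\{d:y^d\not\equiv\bot\}$ be the reconstruction threshold of the tree. Let $\|\kappa\|$ be the norm of the integral operator with kernel $\kappa$ on $L^2(0,1)$. The KS bound of the model is $d_{\rm KS}=1/(\lambda^2\|\kappa\|)$.

**Corollary 1 (Equality of thresholds).** *Consider the planted partition model under Assumptions 1–3, with $\|\kappa\|<\infty$. For $d<d_*$, every estimator has $\mathbb E\,\mathrm{Agr}(\hat c,c)\le1/K+o(1)$. For every $d>d_*$, an algorithm with linear expected time has $\liminf_n\mathbb E\,\mathrm{Agr}(\hat c,c)>1/K$. Moreover,*
$$\frac1{\lambda\|\kappa\|}\ \le\ d_*\ \le\ \min\Big\{d_{\rm KS},\ \frac{16\,(2+K\lambda)\log(4K)}{\kappa(1/2,1/2)\,K\lambda^2}\Big\}, \tag{14}$$
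*and $d_*=d_{\rm KS}$ if $K=2$.*

*Proof.* See Appendix B. □

For $\gamma<1/2$, the Schur test with the function $t^{-1/2}$ gives $\|\kappa_\gamma\|\le4/(1-2\gamma)$. If $\phi(v)=O(v^{-\gamma})$, the kernel (3) is at most a multiple of $\kappa_\gamma$, so its norm is finite too. For any such kernel and $\lambda=1/K$, (14) gives $d_*=O(K\log K)$, whereas $d_{\rm KS}$ is of order $K^2$.

*Remark 4.* The second upper bound in (14) comes from a simple plurality vote. The point of Theorem 2 is that the efficient algorithm loses nothing, neither a constant factor in the threshold nor any accuracy. The static SBM behaves differently. When tree reconstruction is possible below the KS bound, belief propagation with sufficiently weak side information does not reach the oracle (Gu and Polyanskiy, 2023, Theorem 2).

## 5 Conclusion and discussion

In the growing block models considered here, the accuracy of an oracle who knows all distant labels is attainable in linear time from the network alone. The time variation of the degree parameters is what makes this possible, since it places a chain of smaller instances inside the observed network.

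The result is asymptotic, and its constants are large, particularly the number of starting assignments. Assumption 3 excludes bounded degree curves. It is used only to renew and select the seeds, and we do not know whether Theorem 2 holds without it. Other open questions concern the exceptional densities, unknown parameters or arrival order, and labels and connectivities that vary in time as in Li et al. (2024).

## Appendix

### A Proofs of results in Sections 2 and 3

*Proof of Lemma 1.* (i) Given the label, the law of the Poisson process depends continuously on $\mu$, and (5) is continuous in $\mu$ and in the points. This gives continuity.

If $\mu\le\mu'$, the $\mu$-process is a thinning of the $\mu'$-process. If $\mu\preceq\mu'$, the theorem of Strassen (1965) provides a measure $\Gamma(dq,dq')$ with marginals $\mu,\mu'$ under which the mean of $q'$ given $q$ is $q$. Move each point $q'$ of the $\mu'$-process independently to a point drawn from $\Gamma(dq\mid q')$. Given label $a$, the result is Poisson with intensity
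$$\int_{q'}(Wq')_a\,\Gamma(dq,dq')=(Wq)_a\,\mu(dq).$$
In both cases the randomisation does not involve the label. The first posterior is thus a conditional expectation of the second, and Jensen's inequality applies.

(ii) By (i), $S_dx$ is monotone in $x$ and in $d$. Since $\top$ is maximal, $S_d^R\top$ decreases. The integrals of continuous convex functions converge, and differences of such functions are dense in $C(\Delta)$, so the channels converge weakly. The limit is a fixed point by continuity. The two comparisons follow by induction on $R$.

(iii) Let $\nu=\int y_t^d\,dt$, and let $\mathcal A$ be the space of vectors that are constant on groups, so that $\mathcal L_d=\pi\odot\mathcal A$. Since $\kappa>0$, the measure $\int\kappa(s,t)y_t^d\,dt$ has the same support as $\nu$. The support of $y_s^d$ is therefore the closure of the normalised vectors (5), with $k\ge0$ and $q_1,\dots,q_k\in\operatorname{supp}\nu$.

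The products $Wq_1\odot\dots\odot Wq_k$ span an algebra that lies in $\mathcal A$, contains the constants and separates the groups. This algebra is $\mathcal A$. Since $W\pi=\int Wq\,d\nu\in\mathcal A$, the exponential factor in (5) is an invertible element of $\mathcal A$. Hence the support of $y_s^d$ spans $\mathcal L_d$. So does that of $\nu$, which gives the characterisation of $\sim$.

Finally, let $d<d'$ and $v\perp\mathcal L_{d'}$. Then $\int(v\cdot q)^2\,y^d_s(dq)\le\int(v\cdot q)^2\,y_s^{d'}(dq)=0$. Thus $\mathcal L_d\subset\mathcal L_{d'}$. □

The next lemma is a standard fact about inhomogeneous random graphs (compare Bollobás et al., 2007).

**Lemma A.1 (Local limit).** *Let Assumption 1 hold and fix $R$.*

(i) *The depth-$R$ neighbourhood of a uniform node of $G_N(d)$, with its labels and positions, converges in distribution to the first $R$ generations of the tree.*

(ii) *Delete the nodes $i\le\varepsilon'N$ and attach independent, identically distributed marks. Let $F_j$ be a fixed bounded function of the marked depth-$R$ neighbourhood of $j$, continuous in the positions outside a null set. Then the mean of $N^{-1}\sum_jF_j$ converges to its counterpart on the tree, and its variance is $O(1/N)$.*

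*Proof.* On $[\varepsilon',1]^2$ the kernel is bounded and continuous. Explore the neighbourhood breadth first. After boundedly many steps, the unexplored labels are independent with laws $\pi+O(1/N)$. A node at $(s,a)$ is joined to an unexplored node $k$ of label $b$ with probability $dN^{-1}\kappa(s,k/N)W_{ab}\pi_b+O(N^{-2})$. Cycles and multiple edges have vanishing probability. The Poisson limit theorem gives the convergence in (ii).

A node with position at least $s$ has expected degree at most $dwD(s)$. It has at most $dw\int_0^{\varepsilon'}\kappa(s,t)\,dt$ expected neighbours among the deleted nodes. By induction on the depth, the probability that the neighbourhood contains a deleted node tends to zero with $\varepsilon'$, uniformly in $N$. This proves (i).

For the variance, construct the graph by label-depend thinning of a Poisson graph with constant rate $dw\kappa(\varepsilon',\varepsilon')/N$. Use one independent variable per node $i$, containing its label, its mark, and its potential edges to earlier nodes with their thinning variables. Resampling this variable changes $F_j$ only if $j$ is within distance $R$ of $i$ in the old or the new dominating graph. These balls have sizes with bounded second moments. The Efron–Stein inequality gives the claim. □

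*Proof of Proposition 2.* Choose $\xi>0$ with $7w\xi\le\beta$ and $4\xi\le\delta$.

The belief at a node depends only on its *explored set*. This consists of the nodes reached by paths of length at most $R$ in which no node but the last is a seed. On the tree its expected size is at most
$$M(\varepsilon)=\sum_{r=0}^R\big(dwD(\varepsilon)\big)^r.$$
Since $D(\varepsilon)=O(1/\varepsilon)$, (9) gives $\log M(\varepsilon)=O(\log^2\varepsilon)$. The constant $c_0$ in (12) does not depend on $\varepsilon$, so Assumption 3 gives $\zeta M(\varepsilon)\to0$ as $\varepsilon\to0$. Fix $\varepsilon$ with $\zeta M(\varepsilon)<\xi$. Then fix $\varepsilon'$ so small that, on the tree, the explored set contains a position below $\varepsilon'$ with probability less than $\xi$.

Let $b^*$ be the beliefs obtained from the true groups of the seeds. On the tree without deletion, $b^*$ at a root with position $s$ is a posterior with law $x_s^{(R)}$. The tree counterpart of $z_a(b^*)$ is therefore $z_{[a]}$. That of $N^{-1}\sum_i\omega_{g_i}(b_i^*)$ is
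$$\int_0^1\!\!\int\sum_Aq(A)\,\omega_A(q)\,x_s^{(R)}(dq)\,ds\ \ge\ \int_0^1\!\!\int\max_Aq(A)\,x_s^{(R)}(dq)\,ds-\delta\ \ge\ \alpha(d_0)-\delta.$$
The first inequality is the usual soft-maximum bound, and the second is Proposition 1. Deletion changes these two values by at most $2w\xi$ and $\xi$.

Call a node *spoiled* if its explored set contains a marked seed. On the tree this has probability less than $\xi$. By Lemma A.1(ii) and Chebyshev's inequality, for large $N$ the following hold with probability at least $1-C/N$:

- $|z_a(b^*)-z_{[a]}|\le3w\xi$ for all $a$;
- $N^{-1}\sum_i\omega_{g_i}(b_i^*)\ge\alpha(d_0)-\delta-2\xi$;
- at most $2\xi N$ nodes are spoiled.

For every admissible input, $b_i=b_i^*$ at unspoiled nodes. The two statistics thus move by at most a further $4w\xi$ and $2\xi$, which proves (13). □

### B Proofs of results in Section 4

**Lemma B.1 (Oracle bound).** *Let Assumption 1 hold. Let $U$ consist of at most $\sqrt n$ independent uniform nodes, independent of the model. Let $p_j$ be the posterior of $c_j$ given the network $G$, the set $U$ and the labels $c_U$. For every continuous convex $F$,*
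$$\limsup_n\frac1n\sum_j\mathbb EF(p_j)\le\int_0^1\!\!\int F\,dy_s^d\,ds.$$

*Proof.* Fix $R$, take $j$ uniform, and let $B$ be the set of nodes at distance less than $R$ from $j$. Let $\bar p_j$ be the posterior of $c_j$ given $G$ and all labels outside $B$. By Lemma A.1(i), $|B|$ is bounded in probability, so $U$ misses $B$ with probability tending to one. Jensen's inequality gives $\mathbb EF(p_j)\le\mathbb EF(\bar p_j)+o(1)$.

Given $G$ and the labels outside $B$, the law of the labels in $B$ is proportional to
$$\prod_{i\in B}\pi_{c_i}\prod_{\{i,k\}\cap B\ne\emptyset}W_{c_ic_k}^{A_{ik}}\exp\Big(-\frac dn\kappa(i/n,k/n)W_{c_ic_k}\Big).$$
For each $\varepsilon'>0$, uniformly in $s\ge\varepsilon'$ and $a$,
$$\frac1n\sum_k\kappa(s,k/n)W_{ac_k}\to D(s)(W\pi)_a\quad\text{in probability}.$$
Indeed, the terms $k\le\varepsilon''n$ contribute at most $w\int_0^{\varepsilon''}\kappa(\varepsilon',t)\,dt$. For the others, use uniform continuity and the law of large numbers.

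The positions in $B$ are bounded away from zero in probability, so pairs inside $B$ contribute $o_P(1)$ to the exponent. The displayed law therefore differs by $o_P(1)$ from the posterior on the tree given the labels at depth $R$. By Lemma A.1(i), $\mathbb EF(\bar p_j)\to\iint F\,d(S_d^R\top)_s\,ds$. Now let $R\to\infty$. □

*Proof of Theorem 1.* (i) Take $U$ of size $\lfloor\sqrt n\rfloor$, and relabel $\hat g$ by the permutation that fits best on $U$. By Hoeffding's inequality, the resulting estimator is correct on an expected fraction $\mathbb E\,\mathrm{Agr}(\hat g,g)-o(1)$ of the nodes. It uses only $(G,U,c_U)$ and independent randomness, so this fraction is at most $n^{-1}\sum_j\mathbb E\max_Ap_j(A)$. Apply Lemma B.1 with $F(q)=\max_Aq(A)$.

(ii) Expanding the square and conditioning gives
$$\mathbb E\Big(\frac1n\sum_jv_{c_j}\psi_j\Big)^2\le\frac{\|v\|_\infty}{n^2}\sum_{j,k}\mathbb E\big|\mathbb E[v_{c_j}\mid G,c_k]\big|.$$
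Apply Lemma B.1 with a single revealed node and $F(q)=|v\cdot q|$. This function vanishes on the support of every $y_s^d$. □

*Proof of Theorem 2.* The partition $\mathcal C_d$ changes at finitely many densities, and $\alpha$ is non-decreasing between them. Exclude these densities and the countably many discontinuities of $\alpha$. If there is a single group, there is nothing to estimate. Otherwise choose $d_0<d$ with $\mathcal C_{d_0}=\mathcal C_d$ and $\alpha(d_0)\ge\alpha(d)-\delta$. Take $\varepsilon,\varepsilon',C$ from Proposition 2. Take $N_*$ so large that the proposition applies for $N\ge N_*$ and $2C/N_*\le\delta$.

**Part 1: Renewal errors are dominated by independent marks.** For a map $f$ from labels to groups, call beliefs $b$ *$f$-good* if $|z_a(b)-z_{f(a)}|\le2\beta$ for all $a$. By (10), at most one $f$ has this property.

Consider Step 3 at size $N$. Let $\mathcal F$ contain the labels, the main and test networks, the renewal edges used at smaller sizes, and their thinning variables. The pairs used at size $N$ have their later node in $V_N$, so they were not used at any smaller size. Given $\mathcal F$, the $Z_i$ are therefore independent.

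Suppose $b$ is $f$-good. By (10) and (12), the events $\{\check g_i\ne f(c_i)\}$ are conditionally independent, with probabilities $\zeta_i\le\zeta$. Mark $i$ if this event occurs, and otherwise mark it with probability $(\zeta-\zeta_i)/(1-\zeta_i)$. Mark all non-seed nodes, and all nodes if $b$ is not good, independently with probability $\zeta$.

Given $\mathcal F$, the marks are independent Bernoulli$(\zeta)$ variables. They are thus independent of the labels and the main network, as Proposition 2 requires. When $b$ is $f$-good, every unmarked seed at size $2N$ has $\check g_i=f(c_i)$.

**Part 2: The correctly started run.** One run starts from the true groups. Apply Proposition 2 to it at the sizes $N_{k_0},\dots,N_1$, with independent marks at the first size and the marks of Part 1 thereafter. By induction, its beliefs satisfy (13) at each size and are good for $f(a)=[a]$. The only exception is an event of probability at most $\sum_{k\ge1}C/N_k\le2C/N_*\le\delta$.

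**Part 3: Selection.** With probability tending to one, the following hold for the beliefs $b$ at size $n/2$ of all runs.

1. Every label occurs among the first $\ell$ nodes.
2. $|Z_i'-z_{c_i}(b)|\le\beta/4$ for all $i\le\ell$.
3. $|z_a(b)-z_{a'}(b)|\le\beta$ whenever $a\sim a'$.
4. The frequencies and densities in Step 4(b), computed with the true groups, are within $\beta'$ of $(\tilde\pi,\tilde W)$.

Items 1 and 4 follow from the law of large numbers, the expected edge counts being of order $\ell$. Item 2 follows from (12) with $h'$ and a union bound, since $h'/\log^2n\to\infty$. Item 3 is Theorem 1(ii), applied to the coordinates of $b_j\mathbf 1_{\{j\in V_{n/2}\}}$ and to $v=W(e_a-e_{a'})\perp\mathcal L$. It applies because each of the boundedly many runs is a randomised statistic.

On these events, the run of Part 2 is accepted whenever it satisfies (13).

Conversely, consider any accepted run. By items 1 and 2 and condition (a), its beliefs are $f$-good for some $f$, and $\tilde g_i=f(c_i)$. By item 3 and (10), $f$ is constant on groups. It is onto by (a), so $f(a)=\sigma([a])$ for a permutation $\sigma$ of $\mathcal C$. By item 4, condition (b) and the choice of $\beta'$, this permutation preserves $(\tilde\pi,\tilde W)$.

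**Part 4: The last stage.** The selected run and $\sigma$ are determined before the renewal edges at size $n/2$ are used. Part 1 therefore gives independent marks such that $\check g_i=\sigma(g_i)$ at all unmarked seeds at size $n$.

All messages lie in $\mathcal L$. Written in terms of group probabilities, Step 2 depends on $(\pi,W)$ only through $(\tilde\pi,\tilde W)$, so it commutes with $\sigma$. Apply Proposition 2 to the input $\sigma^{-1}(\check g_i)$. Outside a further event of probability $C/n$,
$$\frac1n\sum_i\omega_{\sigma(g_i)}(b_i)\ge\alpha(d_0)-2\delta.$$
The left side is the conditional expected fraction of nodes with $\hat g_i=\sigma(g_i)$. Adding the failure probabilities,
$$\mathbb E\,\mathrm{Agr}(\hat g,g)\ge\alpha(d_0)-3\delta-o(1)\ge\alpha(d)-4\delta-o(1).$$

**Part 5: Running time.** The network $G_N(d)$ has $O(N)$ expected edges, and a round of Step 2 takes time linear in the numbers of nodes and edges. Each renewal or test edge is processed a bounded number of times per run. The numbers of rounds and runs are bounded, and $\sum_kN_k\le2n$. □

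*Proof of Corollary 1.* The profile $y^d$, and hence $\mathcal C_d$, is invariant under all permutations of the labels. So either there is one group and $y^d\equiv\bot$, or the groups are the communities and $\alpha(d)>1/K$.

For $d<d_*$, apply Theorem 1(ii) with $v=e_a-\mathbf 1/K$ and $\psi_i=\mathbf 1_{\{\hat c_i=b\}}$, for all $a,b$. For $d>d_*$, thin to a non-exceptional density in $(d_*,d)$ and apply Theorem 2.

*Lower bounds.* The shape of the tree is now independent of the labels, and its expected number of nodes at depth $R$ is at most $(d\|\kappa\|)^R$. Each child copies its parent's label with probability $\lambda$, and otherwise draws a uniform label. The labels at depth $R$ are independent of the root unless some path consists of copies only. This has probability at most $(d\lambda\|\kappa\|)^R$, which gives the first inequality in (14).

For $K=2$, Evans et al. (2000) show that on any tree the mutual information, in bits, between the root label and the labels at depth $R$ is at most $\lambda^{2R}$ times the number of nodes at that depth. Hence $d_*\ge d_{\rm KS}$.

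*The bound $d_*\le d_{\rm KS}$.* This is the argument of Kesten and Stigum (1966). Let $d>d_{\rm KS}$. Choose a compact interval $I\subset(0,1)$ on which the operator has a top eigenvalue $\Lambda$ with $d\lambda^2\Lambda>1$. Its eigenfunction $\psi$ is continuous and positive. Fix a root position in $I$, keep only descendants reached through positions in $I$, and take $\chi\in\mathbb R^K\setminus\{0\}$ with zero sum. Then
$$M_R=(d\lambda\Lambda)^{-R}\sum_{j\text{ at depth }R}\psi(s_j)\chi_{c_j}$$
is a martingale whose increments have variance $O((d\lambda^2\Lambda)^{-R})$. It is bounded in $L^2$ and has a fixed non-zero covariance with $\chi_{c_{\rm root}}$. Thus $y^d\not\equiv\bot$.

*The plurality bound.* Let $x^\circ$ be uniform on the $K$ vectors $(e_b+\pi)/2$. This is the symmetric channel that reports the true label with probability $1/2+1/(2K)\le3/4$. Let $x_s=x^\circ$ for $s\le1/2$, and $x_s=\bot$ otherwise.

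For $s\le1/2$ we have $(S_dx)_s\succeq\Phi(\bar d\,x^\circ)$, with $\bar d=d\,\kappa(1/2,1/2)/2$. In this experiment one observes $K$ independent Poisson counts. The false labels have mean $m_0=\bar d(1-\lambda/2)/K$, and the true label has mean $m_1=m_0+\bar d\lambda/2$. By Chernoff's bound, the plurality rule with uniform tie-breaking errs with probability at most
$$Ke^{-(\sqrt{m_1}-\sqrt{m_0})^2}\le K\exp\Big(-\frac{\bar dK\lambda^2}{8(2+K\lambda)}\Big).$$
This is at most $1/4$ when $d$ is at least the last quantity in (14). The plurality rule is then a symmetric channel at least as informative as $x^\circ$, so $S_dx\succeq x$. Lemma 1(ii) gives $y^d\succeq x$, and hence $y^d\not\equiv\bot$. □
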